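\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{makecell}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The distributed proximal point algorithm]
{Convergence and stability of the distributed proximal point algorithm by a single induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Choi's theorem that the distributed proximal point algorithm (DPPA) with constant stepsize $\eta$ approaches an $O(\eta)$-neighborhood of the optimizer at an exponential rate. The consensus error and the error of the average are compared with the same partial geometric sum, and one induction bounds both. The resulting estimate is stronger than the original one, as one of its three terms disappears. The same induction gives the stability of the DPPA in Choi's range of stepsizes, which previously needed a separate argument.
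\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ agents cooperate to solve
\begin{equation}\label{goal}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where agent $i$ has access only to its own differentiable cost $f_i:\R^d\to\R$. The basic method for this problem is the distributed gradient descent (DGD) of \cite{NO}. Its linear convergence to a neighborhood of the optimizer was proved in \cite{YLY}, and nonconvex local costs with a strongly convex average were treated in \cite{CK}. A simple analysis of the DGD by contraction mappings is given in \cite{LM}, for strongly convex objectives and symmetric weights.

Replacing the gradient step by a proximal step gives the distributed proximal point algorithm (DPPA). It was studied with decreasing stepsizes and compact constraint sets in \cite{MFGP,LFX}. Choi \cite{C} analyzed it on the whole space with a constant stepsize. We know of no other proof of the convergence theorem of \cite{C}, and the purpose of this note is to give a simpler one.

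For a stepsize $\eta>0$ and weights $W=\{w_{ij}\}_{1\le i,j\le n}$, the DPPA reads
\begin{equation}\label{dppa}
x_i(t+1)\in\operatorname*{argmin}_{x\in\R^d}
\Big(f_i(x)+\frac1{2\eta}\Big\|x-\sum_{j=1}^n w_{ij}x_j(t)\Big\|^2\Big).
\end{equation}
The results below apply to any sequence satisfying \eqref{dppa}. The assumptions are those of \cite{C}, and the first two concern the network.

\begin{ass}\label{a1}
The agents are the vertices of a connected undirected graph. For $i\ne j$, the weight $w_{ij}$ is positive if $\{i,j\}$ is an edge and is zero otherwise.
\end{ass}

\begin{ass}\label{a2}
Every row and every column of $W$ sums to one, and the diagonal entries of $W$ are positive.
\end{ass}

Let $J=\frac1n\one\one^T$, and let $\rho$ be the spectral norm of $W-J$. Then $\rho<1$ (Lemma \ref{lem}), and we read $\rho^0$ as $1$ even if $\rho=0$. We write $\bx\in\R^{n\times d}$ for the matrix with rows $x_1,\dots,x_n$. A function is called $L$-smooth if its gradient is $L$-Lipschitz. We begin with the stability result.

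\begin{thm}[cf.\ {\cite[Theorem 1.1]{C}}]\label{thm-stab}
Under Assumptions \ref{a1} and \ref{a2}, the sequence $\{\bx(t)\}_{t\ge0}$ is bounded in each of the following cases.
\begin{enumerate}
\item The costs $f_i$ are convex, $W$ is symmetric, and the function
\[
F_\eta(\bx)=\sum_{i=1}^n f_i(x_i)+\frac1{2\eta}\operatorname{tr}\big(\bx^T(I-W)\bx\big)
\]
attains its minimum.
\item The costs $f_i$ are $L$-smooth, $f$ is $\alpha$-strongly convex with $\alpha>0$, and
\begin{equation}\label{theta}
\theta:=\frac{\eta L(\alpha+L)}{\alpha(1-\rho)}<1.
\end{equation}
\end{enumerate}
\end{thm}

Condition \eqref{theta} is equivalent to the quadratic condition \cite[(1.4)]{C}, which asks that the left-hand side of the identity
\[
\eta^2(\alpha^2+\alpha L)+\eta\Big(\alpha+L-\frac{(1-\rho)\alpha^2}{L}\Big)-\frac{(1-\rho)\alpha}{L}
=\frac{(1-\rho)\alpha}{L}(1+\eta\alpha)(\theta-1)
\]
be negative.

For the convergence result, let $x_*$ be the minimizer of $f$, which exists by Assumption \ref{a4} below. Put $D=\max_i\|\nabla f_i(x_*)\|$, $\bar x(t)=\frac1n\sum_i x_i(t)$ and
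\[
A_t=\|\bar x(t)-x_*\|,\qquad
B_t=\Big(\frac1n\sum_{i=1}^n\|x_i(t)-\bar x(t)\|^2\Big)^{1/2}.
\]

\begin{ass}\label{a3}
For some $R>0$ we have $\max\{A_t,B_t\}\le R$ at all times $t\ge0$.
\end{ass}

\begin{ass}\label{a4}
The costs $f_i$ are $L$-smooth, and their average $f$ is $\alpha$-strongly convex with $\alpha>0$.
\end{ass}

The main theorem needs neither convexity of the $f_i$ nor symmetry of $W$.

\begin{thm}\label{thm-conv}
Let $\eta>0$, and let Assumptions \ref{a1}--\ref{a4} hold. Then, for all $t\ge0$,
\begin{equation}\label{mainA}
A_t\le\frac{A_0}{(1+\eta\alpha)^t}+(1-\rho^t)\,\frac{\eta L(2RL+D)}{\alpha(1-\rho)}
\end{equation}
and
\begin{equation}\label{mainB}
B_t\le\rho^tB_0+(1-\rho^t)\,\frac{\eta(2RL+D)}{1-\rho}.
\end{equation}
\end{thm}

This contains \cite[Theorem 1.2]{C}. The bounds stated there are obtained by replacing $1-\rho^t$ with $1$ and adding to the right-hand side of \eqref{mainA} the nonnegative term
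\begin{equation}\label{cross}
\frac{t\eta LB_0\rho}{1+\eta\alpha}\max\Big\{\rho,\frac1{1+\eta\alpha}\Big\}^{t-1}.
\end{equation}
Our statements make explicit three things that the proofs in \cite{C} use tacitly: the factor $1/n$ in \eqref{goal}, and the convexity and symmetry in case (1) of Theorem \ref{thm-stab}. Section \ref{sec-ex} shows that the results of \cite{C} fail if any of them is omitted.

The proof in \cite{C} first bounds $B_t$ by $\rho^tB_0$ plus a full geometric series, and inserts this into a recursion for $A_t$. It then splits the solution into two auxiliary sequences. One of them is a convolution of two geometric sequences, which produces \eqref{cross}. Case (2) of Theorem \ref{thm-stab} is proved by another induction, on the staggered pair $(A_t,B_{t+1})$, in which two coupled implicit inequalities are solved at each step.

Our observation is that one should keep the \emph{partial} sum $\delta_t=\eta G(1+\rho+\dots+\rho^{t-1})$, where $G$ bounds the gradients. It satisfies two recursions,
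\begin{equation}\label{two}
\delta_{t+1}=\rho\,\delta_t+\eta G
\qquad\text{and}\qquad
\delta_{t+1}=\delta_t+\eta G\rho^t .
\end{equation}
The first propagates the bound for $B_t$. The second propagates the bound for $A_t$, because the increment $\eta G\rho^t$ pays for what remains of the initial disagreement $B_0$. No convolution arises. Moreover, the estimate is linear in $G$ and holds on finite time intervals, so it also yields stability. Table \ref{tab} sums up the comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
 & Convergence & Stability under \eqref{theta} & Term \eqref{cross}\\
\hline
\cite{C} & \makecell{iteration for $B_t$, two auxiliary\\ sequences, convolution estimate}
 & \makecell{separate induction\\ on $(A_t,B_{t+1})$} & present\\
\hline
This note & one induction & \makecell{corollary of the\\ same induction} & absent\\
\hline
\end{tabular}
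\vspace{0.1cm}
\caption{What each proof needs beyond the one-step inequalities.}\label{tab}
\end{table}

The other ingredients are known, and we prove them where they are used. The splitting into $A_t$ and $B_t$ and the corresponding one-step inequalities appear in \cite{C}, and for the DGD in \cite{YLY,CK}. Absorbing a maximum over a finite time interval is the small gain argument, brought into distributed optimization in \cite{NOS}. A threshold of the form \eqref{theta} occurs for the DGD in \cite[Theorem 4.1]{CK}. For case (1) of Theorem \ref{thm-stab} we keep the nonexpansiveness argument of \cite{C}.

Section \ref{sec-seq} contains the induction. Theorems \ref{thm-stab} and \ref{thm-conv} are deduced in Sections \ref{sec-bdd} and \ref{sec-conv}. The examples of Section \ref{sec-ex} play no part in the proofs.

\section{Sequential estimates}\label{sec-seq}

We first recall a standard fact about the weights.

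\begin{lem}\label{lem}
Under Assumptions \ref{a1} and \ref{a2}, the spectral norm of $W$ is at most one, and $\rho<1$.
\end{lem}

\begin{proof}
For $v\in\R^n$, double stochasticity gives
\[
\|v\|^2-\|Wv\|^2=\sum_{i,j}w_{ij}\big(v_j-(Wv)_i\big)^2\ge0 .
\]
Equality forces $v_j=(Wv)_i=v_i$ on every edge $\{i,j\}$, so that $v$ is constant. Hence $\|Wv\|<1$ on the compact set of unit vectors orthogonal to $\one$. Since $W-J=W(I-J)$, we get $\rho<1$.
\end{proof}

Give $\R^{n\times d}$ the Euclidean norm $|\bx|=(\frac1n\sum_i\|x_i\|^2)^{1/2}$. Then $I-J$ acts as an orthogonal projection, and $B_t=|(I-J)\bx(t)|$. Let $\nabla F(\bx)$ be the matrix with rows $\nabla f_i(x_i)$. We use \eqref{dppa} only through its optimality condition
\begin{equation}\label{opt}
\bx(t+1)+\eta\nabla F(\bx(t+1))=W\bx(t).
\end{equation}

\begin{prop}\label{prop}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold. Suppose that
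\[
G_t:=D+L(A_t+B_t)\le G\qquad\text{for }0\le t\le T,
\]
and put $\delta_t=\eta G(1-\rho^t)/(1-\rho)$. Then, for $0\le t\le T$,
\begin{equation}\label{claim}
B_t\le\rho^tB_0+\delta_t
\qquad\text{and}\qquad
A_t\le\frac{A_0}{(1+\eta\alpha)^t}+\frac L\alpha\,\delta_t .
\end{equation}
\end{prop}

\begin{proof}
Both bounds are equalities at $t=0$. Assume that they hold at some $t<T$.

Comparing $\nabla f_i(x_i(t+1))$ with $\nabla f_i(x_*)$ gives $|\nabla F(\bx(t+1))|\le G_{t+1}\le G$. Apply $I-J$ to \eqref{opt}. Since $(I-J)W=(W-J)(I-J)$, the first recursion in \eqref{two} yields
\[
B_{t+1}\le\rho B_t+\eta G\le\rho^{t+1}B_0+\delta_{t+1}.
\]

Next, average the rows of \eqref{opt}. With $y=\bar x(t+1)$, this gives
\[
y-x_*+\eta\nabla f(y)=\bar x(t)-x_*+\frac\eta n\sum_{i=1}^n\big(\nabla f_i(y)-\nabla f_i(x_i(t+1))\big).
\]
By strong convexity, the inner product of the left-hand side with $y-x_*$ is at least $(1+\eta\alpha)A_{t+1}^2$, so that side has norm at least $(1+\eta\alpha)A_{t+1}$. By smoothness, the right-hand side has norm at most $A_t+\eta LB_{t+1}$. Inserting the bounds for $A_t$ and $B_{t+1}$, we obtain
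\[
(1+\eta\alpha)A_{t+1}\le\frac{A_0}{(1+\eta\alpha)^t}
+\frac L\alpha\big[\delta_t+\eta\alpha\rho^{t+1}B_0\big]+\eta L\delta_{t+1}.
\]
As $f$ is $L$-smooth, we have $\alpha\le L$, and so $\alpha\rho B_0\le LB_0\le G$. By the second recursion in \eqref{two}, the bracket is therefore at most $\delta_{t+1}$. The last two terms then sum to at most $(1+\eta\alpha)\frac L\alpha\delta_{t+1}$, and dividing by $1+\eta\alpha$ closes the induction.
\end{proof}

\section{Boundedness of the sequence}\label{sec-bdd}

\begin{proof}[Proof of Theorem \ref{thm-stab}]
(1) Since $W$ is symmetric, a minimizer $\bz$ of $F_\eta$ satisfies $\bz+\eta\nabla F(\bz)=W\bz$. Subtract this from \eqref{opt} and take the inner product with $\bx(t+1)-\bz$. By convexity $\nabla F$ is monotone, so
\[
|\bx(t+1)-\bz|\le|W(\bx(t)-\bz)|\le|\bx(t)-\bz|.
\]

(2) Fix $T$ and apply Proposition \ref{prop} with $G=\max_{0\le t\le T}G_t$. Adding the two bounds in \eqref{claim} gives
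\[
G\le G_0+L\Big(1+\frac L\alpha\Big)\frac{\eta G}{1-\rho}=G_0+\theta G .
\]
Hence $G_T\le G_0/(1-\theta)$ for every $T$, which bounds $A_T$ and $B_T$.
\end{proof}

\section{Convergence result}\label{sec-conv}

\begin{proof}[Proof of Theorem \ref{thm-conv}]
By Assumption \ref{a3}, Proposition \ref{prop} applies for every $T$ with $G=2RL+D$. For this $G$, the bounds \eqref{claim} are \eqref{mainB} and \eqref{mainA}.
\end{proof}

When \eqref{theta} holds, Section \ref{sec-bdd} also allows the choice $G=G_0/(1-\theta)$. Assumption \ref{a3} is then unnecessary, and $2RL+D$ may be replaced in \eqref{mainA} and \eqref{mainB} by the explicit constant $(D+LA_0+LB_0)/(1-\theta)$.

\section{Examples}\label{sec-ex}

The following examples justify the three points made explicit in the introduction.

\begin{exa}[Normalization]
In \cite[(1.1)]{C} the cost is written as the sum $\sum_i f_i$, but $\alpha$ must be the modulus of the average. Take $n=2$, $d=1$, $W=J$, $f_i(x)=x^2/2$ and $x_i(0)=1$. Then $A_t=(1+\eta)^{-t}$, $B_t=D=\rho=0$ and $L=R=1$. With the modulus $\alpha=2$ of the sum, the bound of \cite[Theorem 1.2]{C} would read $(1+\eta)^{-t}\le(1+2\eta)^{-t}+\eta$. This fails for $\eta=1/10$ and $t=2$. If the sum is $\alpha$-strongly convex, the theorems apply with $\alpha/n$.
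\end{exa}

\begin{exa}[Convexity in case (1)]
Take $n=d=1$ and $f_1(x)=x^2/(1+x^4)$, so that $F_\eta=f_1$ is minimized at $0$. As $f_1''$ is bounded, the problem in \eqref{dppa} is strongly convex for small $\eta$. Since $f_1'<0$ on $(1,\infty)$, the iterates starting from $x_1(0)=2$ increase. By \eqref{opt}, a finite limit would be a zero of $f_1'$. Hence $x_1(t)\to\infty$.
\end{exa}

\begin{exa}[Symmetry in case (1)]
Let $W$ be any nonsymmetric matrix satisfying Assumptions \ref{a1} and \ref{a2}, and put $S=(W+W^T)/2$. Choose $a\in\R^n$ with $Wa\ne Sa$, and let $c=(S-I)a/\eta$. On $\R^2$ define
\[
h(u,v)=\big(\sqrt{u^2+v^2}-v\big)^2,\qquad f_i(u,v)=c_iu+h(u-a_i,v).
\]
The function $h$ is convex and differentiable. Also $\partial_vh\le0$, and equality implies $u=0$ and $\nabla h=0$. The convex function $F_\eta$ has zero gradient at $x_i=(a_i,0)$, so it attains its minimum.

Suppose that $x_i=(u_i,v_i)$ were a fixed point of the DPPA. Summing the rows of \eqref{opt} gives $\sum_i\partial_vh(u_i-a_i,v_i)=0$. Thus $u_i=a_i$ and $\nabla f_i(x_i)=(c_i,0)$ for all $i$. Then \eqref{opt} gives $\eta c=(W-I)a$, contrary to $Wa\ne Sa$.

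The DPPA map is nonexpansive, by the computation in Section \ref{sec-bdd}. A nonexpansive self-map of a Hilbert space that has a bounded orbit has a fixed point \cite{BP}. Hence every orbit is unbounded.
\end{exa}

\end{document}
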